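# Distortion of Point Cloud Embeddings Along the Rational Normal Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study the embedding of clouds of $n$ points in $\mathbb R^d$ which sorts their projections onto $k$ templates on the rational normal curve. We ask how much stability is lost by confining the templates to this curve. For $d\ge3$, we show that every such embedding has distortion $\Omega(n)$. We then fix $d$ and $\varepsilon>0$, and consider equally spaced templates and large $n$. If $k\ge C_{d,\varepsilon}n$, the distortion is at most $n^{5+\varepsilon}$, so its exponent stays bounded as the degree of the curve grows. Moreover, if the sorted projections of two clouds differ by $\Delta$ in root mean square, then all but a fraction $n(d-1)/k+o(1)$ of their points can be matched within distance $n^{1+\varepsilon}\Delta$. This last exponent is optimal when $d\ge3$ and $k\ge2n(d-1)$. Both upper bounds use a Kakeya estimate of Zahl.

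## 1 Introduction and Background

### 1.1 Motivation

A cloud of $n$ points in $\mathbb R^d$ is a matrix $M\in\mathbb R^{d\times n}$ considered up to column permutation. The distance $\mathrm d(M,W)$ between two clouds is the least value of $(\sum\|m-w\|^2)^{1/2}$ over all matchings of the columns $m$ of $M$ with the columns $w$ of $W$. Templates $\boldsymbol z=(z_1,\dots,z_k)$ in $\mathbb R^d$ define the coorbit embedding
$$\Phi_{\boldsymbol z}(M)=\big(\mathtt{sort}(M^Tz_1),\dots,\mathtt{sort}(M^Tz_k)\big).$$
Its **distortion** $\operatorname{dist}(\Phi_{\boldsymbol z})$ is the ratio of its best upper and lower Lipschitz constants. It is infinite if the map fails to separate orbits.

Let $d\ge2$, and put $D=d-1$. Barrett, Kiem and Wadas [2] take their templates on the rational normal curve
$$\psi(x,y)=\Big(\tbinom Dj^{1/2}x^{D-j}y^j\Big)_{0\le j\le D}.$$
They prove that any $nD+1$ projectively distinct points of this curve give a bi-Lipschitz embedding, and their experiments with $d=2$ favor equal spacing. We write $\gamma(\theta)=\psi(\cos\theta,\sin\theta)$, which is a unit vector. Let $\Phi_k$ be the embedding with the **equally spaced** templates $\gamma(\pi l/k)$, $0\le l<k$, and set
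$$\Delta=\Delta(M,W)=\|\Phi_k(M)-\Phi_k(W)\|/\sqrt{kn}.$$

When $d=2$, the curve contains every direction. When $d\ge3$ it lies on a quadric, so it cannot distinguish all compactly supported probability measures [5]. The embedding then works only because clouds are finite. Furthermore, a unit vector can have projections of size $O(n^{-D})$ along an arc of length $1/n$. Hence $n$ distant points can hide a given point in every direction on the curve, to accuracy $O(n^{-D})$. This suggests a distortion whose exponent grows with $d$.

**Question 1.1.** What does it cost to confine the templates to the rational normal curve? Does the exponent of $n$ in this cost grow without bound with the degree of the curve?

We prove three results. In the second and third, $d$ and $\varepsilon>0$ are fixed and $n$ is large.

- For $d\ge3$, every choice of templates on the curve has distortion at least $2^{(d-3)/2}n/(\pi\sqrt d)$ (Theorem 2.1).
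- Any two clouds have a matching in which all but a fraction $nD/k+o(1)$ of the pairs lie within distance $n^{1+\varepsilon}\Delta$ (Theorem 4.1). For $d\ge3$ and $k\ge2nD$, the exponent $1$ cannot be lowered.
- If $k\ge C_{d,\varepsilon}n$, then $\operatorname{dist}(\Phi_k)\le n^{5+\varepsilon}$ (Theorem 4.2).

For $d\ge3$, we do not determine where the worst-case exponent lies between $1$ and $5$.

Section 2 contains the lower bound. In Section 3 we study close encounters between graphs of polynomials, and in Section 4 we deduce the upper bounds. Section 5 determines the precision needed to distinguish clouds which are far apart.

### 1.2 Earlier Work

The map $\Phi_{\boldsymbol z}$ is due to Balan, Haghani and Singh [1], and its injectivity is discussed in [9]. Dym, Wellershoff, Tsoukanis, Levy and Balan [6] prove that its distortion is always $\Omega(\sqrt n)$. They also obtain distortion $O(n^2)$ from on the order of $n^2d$ random templates. Their estimate for general templates, when applied to our curve, gives an exponent growing linearly in $d$. Cholaquidis [4] studies the stable recovery of measures from restricted sets of directions, under a Remez condition which excludes sets lying on a quadric.

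The idea of studying projections along a curve through tangencies of plane curves comes from Käenmäki, Orponen and Venieri [8]. Projection theorems in all dimensions were obtained by Gan, Guo and Wang [7] and by Zahl [10]. These theorems limit how many points can have nearly the same projection. Matching two clouds requires us to exclude overlaps of just two distant points, which is the purpose of Proposition 3.1.

### 1.3 Notation

We write $X\lesssim Y$ for $X=O(Y)$, and $X\asymp Y$ when also $Y\lesssim X$. Implied constants may depend on $d$ and on fixed parameters, but never on $n$, $k$ or the clouds. From Section 3 onward, $n$ is sufficiently large in terms of the fixed parameters. We write $|S|$ for Lebesgue measure and $\#S$ for cardinality.

## 2 A Lower Bound

The map $v\mapsto F_v=\langle v,\psi(x,y)\rangle$ identifies $\mathbb R^d$ with the real binary forms of degree $D$. Suppose $d\ge3$, and let $\alpha_j=\pi/(2n)+2\pi j/n$. Define clouds $M_n$ and $W_n$, with columns $m_j$ and $w_j$, by
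$$F_{m_j}=\operatorname{Re}\big(e^{i\alpha_j}(x+iy)^D\big),\qquad F_{w_j}=(x^2+y^2)\operatorname{Re}\big(e^{i\alpha_j}(x+iy)^{D-2}\big).$$
Real parts are taken coefficient by coefficient. For $d=3$, one cloud lies on a circle and the other lies on its axis.

**Lemma 2.1.** *Every column of $M_n$ is at distance at least $2^{(d-3)/2}$ from every column of $W_n$. For every $z\in\psi(\mathbb R^2)$,*
$$\|\mathtt{sort}(M_n^Tz)-\mathtt{sort}(W_n^Tz)\|\le\pi\|z\|/\sqrt n.$$

*Proof.* At the complex point $(1,-i)$, each $F_{m_j}$ has modulus $2^{D-1}$ and each $F_{w_j}$ vanishes. Since $\|\psi(1,-i)\|=2^{D/2}$, the first claim follows from Cauchy–Schwarz.

For the second claim we may take $z=\gamma(\theta)$. The projections are $\cos(D\theta+\alpha_j)$ and $\cos((D-2)\theta+\alpha_j)$. After a cyclic shift of one list, corresponding angles differ by at most $\pi/n$ modulo $2\pi$. Sorting is an optimal matching on the line, so the claim follows. □

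Now take nonzero templates $z_1,\dots,z_k\in\psi(\mathbb R^2)$, and put $\mathcal E=\sum\|z_l\|^2$. By the lemma, the lower Lipschitz constant is at most $\pi\sqrt{\mathcal E}/(2^{(d-3)/2}n)$. Some standard basis vector $e$ satisfies $\sum\langle e,z_l\rangle^2\ge\mathcal E/d$. Comparing $[e,\dots,e]$ with the zero cloud shows that the upper Lipschitz constant is at least $\sqrt{\mathcal E/d}$. Taking the ratio gives our first result.

**Theorem 2.1.** *Let $d\ge3$ and $n\ge1$. Every finite collection $\boldsymbol z$ of nonzero templates in $\psi(\mathbb R^2)$ satisfies*
$$\operatorname{dist}(\Phi_{\boldsymbol z})\ge\frac{2^{(d-3)/2}}{\pi\sqrt d}\,n.$$

## 3 Graphs of Polynomials

For the upper bounds, we replace each point by the graph of its projections. Let $I=[-1,1]$, and let $\mathcal P$ be the space of real polynomials of degree at most $D$, with norm $\|f\|=\max_{0\le j\le D}\max_I|f^{(j)}|$. The formula $p_v(x)=\langle v,\psi(1,x)\rangle$ defines a linear isomorphism $\mathbb R^d\to\mathcal P$, and
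$$\langle v,\gamma(\theta)\rangle=\cos^D\theta\cdot p_v(\tan\theta),\qquad|\theta|\le\pi/4.\tag{1}$$

A **dyadic cube** in $\mathcal P$ is a half-open dyadic cube of coefficient vectors. Fix $C_1$ so that cubes of side $h$ have diameter at most $C_1h$. When dividing $I$ into dyadic intervals, we ignore the endpoint $1$.

### 3.1 Durations

**Definition 3.1.** The **duration** of $f\in\mathcal P$ at the point $x$ and height $h>0$ is
$$\ell_f(x,h)=\min_{1\le j\le D}\big(h/|f^{(j)}(x)|\big)^{1/j}\in(0,\infty].$$
We abbreviate $\ell_f(x)=\ell_f(x,1)$.

The duration measures how long $f$ takes to change by about $h$.

**Lemma 3.1.** *Let $0\ne f\in\mathcal P$, $x\in I$ and $\ell=\ell_f(x,h)$.*

1. *If $|y-x|\le\ell$, then $|f(y)-f(x)|\le2h$ and $\ell_f(y,h)\lesssim\ell$.*
2. *For nonconstant $f$, $\log\ell$ is a concave function of $\log h$, with slopes in $[1/D,1]$.*
3. *If $|f^{(j)}(x)|\ge t^{-j}|f(x)|$ for some $j\ge1$, then $x$ is within $Dt$ of a complex root of $f$. In particular, this holds if $|f(x)|\le h$ and $\ell\le t$.*
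4. *If $|f(x)|\le h$, then $\|f\|\lesssim h\max(1,\ell^{-D})$.*

*Proof.* Taylor's formula gives part 4 and the first claim of part 1. For finite $\ell$, expanding about $y$ shows that $\max_{j\ge1}|f^{(j)}(y)|\ell^j\gtrsim h$, which gives the second claim. Part 2 holds because $\log\ell$ is a minimum of affine functions of $\log h$. For part 3, if the nearest root is at distance $\rho>0$, then $|f^{(j)}(x)/f(x)|\le(D/\rho)^j$. □

**Lemma 3.2.** *Let $f\in\mathcal P$ be nonconstant, let $\Lambda\ge1$, and let $E\subseteq\mathbb R$ have measure $O(h/\Lambda)$. Then*
$$\big|\{y:|y-x|\le\ell_f(x,h),\ f(y)\in E\}\big|\lesssim\frac{\ell_f(x,h)^2}{\ell_f(x,\Lambda h)}.$$

*Proof.* After translating and rescaling, we may assume $x=0$ and $h=\ell_f(0,1)=1$. Put $t=\ell_f(0,\Lambda)\ge1$, and write $f'(y)=a\prod(y-z_i)$. In bounded degree, the largest coefficient of a polynomial is comparable to its Mahler measure. Applied to $f'(y)$ and $f'(ty)$, this gives
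$$|a|\prod\max(1,|z_i|)\asymp1,\qquad|a|\prod\max(t,|z_i|)\asymp\Lambda/t.$$

Discard the points within $1/t$ of some $z_i$; they have measure $O(1/t)$. For each remaining $y\in[-1,1]$, considering the cases $|z_i|\le2$ and $|z_i|>2$ gives
$$|y-z_i|\max(t,|z_i|)\ge\tfrac14\max(1,|z_i|)^2.$$
Multiplying over $i$, we find $|f'(y)|\gtrsim t/\Lambda$. Since $f$ is at most $D$-to-one, the remaining points with $f(y)\in E$ have measure $O(|E|\Lambda/t)=O(1/t)$. □

### 3.2 A Kakeya Estimate

We use the polynomial case of a theorem of Zahl (see also Example 1.10 in [10]). Let $\chi_f^\delta$ be the indicator function of $\{(x,y)\in I\times\mathbb R:|y-f(x)|<\delta\}$.

**Theorem 3.1** (Theorem 1.11 in [10]). *Let $\varepsilon>0$, and let $\delta>0$ be sufficiently small in terms of $D$ and $\varepsilon$. Suppose that a subset $F$ of the unit ball of $\mathcal P$ has at most $t/\delta$ elements in each $C^D(I)$-ball of radius $t\ge\delta$. Then*
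$$\iint\Big(\sum_{f\in F}\chi_f^\delta\Big)^{1+1/D}\le\delta^{1-\varepsilon}\,\#F.$$

**Corollary 3.1.** *Fix $B,K>0$. Let $F$ consist of the centers of some dyadic cubes of side $h$, and have diameter $O(n^Bh)$. Suppose each dyadic cube of side $h'\ge h$ contains at most $h'/h$ elements of $F$. Then*
$$\sum_{f\in F}\int_I\big(\#\{g\in F:|f(x)-g(x)|\le Kh\}\big)^{1/D}\,dx\le n^{o(1)}\,\#F.$$

*Proof.* Translate and rescale $F$ into the unit ball, so that $h\asymp n^{-B}$. The centers are $\gtrsim h$ apart, so Theorem 3.1 applies with $\delta$ a small constant multiple of $h$.

Let $N(x,y)$ count the $g\in F$ with $|g(x)-y|\le2Kh$. It is bounded by a sum of $O(1)$ vertical translates of $\sum\chi_g^\delta$, so $\iint N^{1+1/D}\le n^{o(1)}h\,\#F$. On the other hand,
$$\iint N^{1+1/D}\ge\sum_{f\in F}\int_I\int_{|y-f(x)|\le Kh}N(x,y)^{1/D}\,dy\,dx,$$
which is at least $2Kh$ times the sum to be estimated. □

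### 3.3 Short Encounters

We now show that, after we remove a small portion of a sparse family of graphs, short encounters with this family are rare. The exponent in part (c) does not depend on $D$.

**Proposition 3.1.** *Fix $0<s<1$, $K\ge1$, $C_0\ge1$ and $\varepsilon>0$. There is $c>0$ with the following property for large $n$. Suppose $\mathcal Q\subseteq\mathcal P$ has at most $2n$ elements, and at most $C_0h^s$ in any ball of radius $h\ge1$. Then there are sets $G_Q\subseteq I$ for $Q\in\mathcal Q$, each a union of $O(n)$ intervals, such that:*

*(a) $\sum_Q|I\setminus G_Q|\le n^{-c}\,\#\mathcal Q$.*

*(b) For all $x\in I$, $y\in\mathbb R$ and $h\ge1$, at most $n^\varepsilon h^s$ elements $Q$ satisfy $x\in G_Q$ and $|Q(x)-y|\le h$.*

*(c) For all $q\in\mathcal P$ and $\tau>0$,*
$$\sum_Q\big|\{x\in G_Q:|q(x)-Q(x)|\le K,\ \ell_{q-Q}(x)\le\tau\}\big|\le n^\varepsilon\tau^{1-s}.$$

*Proof.* Constant factors can be absorbed by decreasing $\varepsilon$ and $c$. After dividing all polynomials by $K$, we may therefore assume $K=1$. We call a pair $(Q,x)$ counted in (c) an **encounter**.

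*Step 1: reduction to bounded diameter.* Put $\tau'=\min(\tau,n^{-1/s})$. By Lemma 3.1(3), encounters of duration at most $\tau'$ contribute $O(n\tau')=O(\tau^{1-s})$. From now on we consider only encounters of duration at least $n^{-1/s}$. By Lemma 3.1(4), these satisfy $\|q-Q\|\lesssim n^{D/s}$.

Let $B=5D/s$. Divide $\mathcal Q$ into parts using dyadic cubes of side comparable to $n^B$, and suppose the proposition holds for each part. Only $O(1)$ parts contribute to (c).

Next remove from $G_Q$ every $x$ such that $|Q(x)-Q'(x)|\le2n^{1/s}$ for some $Q'\in\mathcal Q$ with $\|Q-Q'\|\ge n^B$. By Lemma 3.1(3,4), this removes $O(n)$ intervals of total length $O(n^{-3})$. Now only $O(1)$ parts contribute to (b) when $h\le n^{1/s}$, and (b) is trivial for larger $h$. We may thus assume that $\mathcal Q$ has diameter $O(n^B)$.

*Step 2: the sets $G_Q$.* We use small constants $\xi,\zeta,\eta\in(0,1)$, to be chosen in this order. Let $\Lambda$ be the power of two in $[n^\zeta,2n^\zeta)$, and let $T=\lceil D/(s\zeta)\rceil$.

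The following construction is a dyadic form of Cartan's covering lemma. For $0\le a\le T$, the **level-$a$ cube** of $Q$ is the largest dyadic cube containing $Q$ whose side is at most $\Lambda^a$ times the number of elements of $\mathcal Q$ it contains. Denote its side by $h_a(Q)$. Distinct cubes of the same level are disjoint, and the cubes of a given $Q$ increase with $a$. The hypothesis on balls gives a constant $C_2$ such that
$$\Lambda^a\le h_a(Q)\le u_a:=C_2\Lambda^{a/(1-s)}.\tag{2}$$

A dyadic cube of side $h'$ which strictly contains a level-$a$ cube holds fewer than $h'/\Lambda^a$ elements of $\mathcal Q$. This has three consequences.

- A level-$a$ cube of side $h$ holds between $h/\Lambda^a$ and $2h/\Lambda^a$ elements.
- For $a\ge1$, the level-$(a-1)$ cubes inside it have total side length at most $2h/\Lambda$.
- The centers of the level-$a$ cubes of side $h$ satisfy the hypotheses of Corollary 3.1.

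Declare $x\in G_Q$ if the following holds for every $a$. Let $f$ be the center of the level-$a$ cube of $Q$. Then at most $n^\eta$ level-$a$ cubes of side $h_a(Q)$ have a center $g$ with
$$|f(x)-g(x)|\le(4+2C_1)h_a(Q).$$
The set $G_Q$ is determined by $O(n)$ polynomial inequalities, so it is a union of $O(n)$ intervals. Apply Corollary 3.1 and Markov's inequality for each of the $O(\log n)$ possible levels and sides. Cubes with the same level and side hold comparable numbers of elements, so
$$\sum_Q|I\setminus G_Q|\le n^{-\eta/D+o(1)}\,\#\mathcal Q.$$
This proves (a).

For (b), let $h\le n^{1/s}$, and choose $a$ with $\Lambda^a\le h^{1-s}<\Lambda^{a+1}$. By (2), each possible side $h'=h_a(Q)$ is $O(h)$. Fix such a side, and cover $[y-h,y+h]$ by $O(h/h')$ intervals of length $h'$. The elements $Q$ with this side, with $x\in G_Q$, and with $Q(x)$ in a given interval lie in at most $n^\eta$ level-$a$ cubes. Hence the count in (b) is
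$$\lesssim n^\eta(\log n)\,h/\Lambda^a\le n^\eta(\log n)\Lambda h^s.\tag{3}$$

*Step 3: passing between consecutive levels.* Fix $q$ and $\tau$. By (3), each $x$ belongs to $O(n^\eta\Lambda\log n)$ encounters. We will show that the set of these $x$ has measure
$$\lesssim(\log n)^{O(1)}\,n^{\eta T+\xi}\Lambda^{1+C_3/\xi}\,\tau^{1-s},\tag{4}$$
where $C_3$ depends only on $D$ and $s$. This is trivial if $u_1\tau>n^{-\xi}$, so assume otherwise.

For an encounter $(Q,x)$, abbreviate $\ell(h)=\ell_{q-Q}(x,h)$. Lemma 3.1(2) gives $\ell(u_1)\le u_1\tau\le n^{-\xi}$ and $\ell(u_T)\ge n^{-1/s}u_T^{1/D}\ge1$. Thus there is an index $1\le A<T$ with
$$\ell(u_A)\le n^{-\xi}<\ell(u_{A+1}).$$
The **type** of the encounter consists of $A$ and, for $0\le a\le A$, the side $h_a=h_a(Q)$ and the powers of two $\ell_a,t_a$ determined by
$$\ell_a\le\ell(h_a)<2\ell_a,\qquad t_a\le\ell(\Lambda h_a)/\ell(h_a)<2t_a.$$
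There are $(\log n)^{O(1)}$ types. We fix one and consider only encounters of that type. Let $S_a$ be the union of the dyadic intervals of length $\ell_a$ which contain the point $x$ of an encounter. Then $S_0\subseteq\dots\subseteq S_A\subseteq I$. We claim that
$$|S_{a-1}|\lesssim n^\eta t_a^{-1}|S_a|\qquad\text{whenever }h_a\le n^\xi h_{a-1}.\tag{5}$$

Let $J$ be one of the intervals making up $S_a$, and choose an encounter $(Q_0,x_0)$ in $J$. For any encounter $(Q,x)$ in $J$, Lemma 3.1(1) gives $|q(x_0)-Q(x_0)|\le3h_a$. Therefore $|Q(x_0)-Q_0(x_0)|\le4h_a$. Since $x_0\in G_{Q_0}$, all these $Q$ lie in at most $n^\eta$ level-$a$ cubes.

Fix one of these cubes, and an encounter $(Q_1,x_1)$ in $J$ with $Q_1$ in the cube. The graphs from this cube are almost parallel over $J$. Indeed, for $Q$ in the cube, $Q-Q_1$ varies on $J$ by at most
$$C_1h_a\ell_a\le C_1h_an^{-\xi}\le C_1h_{a-1}.$$
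Let $(Q,x)$ be an encounter in $J$ with $Q$ in the cube, and let $y$ lie in the dyadic interval of length $\ell_{a-1}$ containing $x$. Then $|q(y)-Q(y)|\le3h_{a-1}$. If $g$ is the center of the level-$(a-1)$ cube of $Q$, it follows that
$$(q-Q_1)(y)=(g-Q_1)(x_1)+O(h_{a-1}).$$
These smaller cubes have total side length at most $2h_a/\Lambda$. Hence $(q-Q_1)(y)$ belongs to a fixed set of measure $O(h_a/\Lambda)$. By Lemma 3.2, such points $y$ have measure $O(|J|/t_a)$. Summing over the cubes and over $J$ proves (5).

*Step 4: multiplying the estimates.* We have $1\le h_0\le\dots\le h_A\le u_T\le n^{C_3}$, with $C_3$ depending only on $D$ and $s$. So the hypothesis of (5) fails for at most $C_3/\xi$ indices. For these indices we use $|S_{a-1}|\le\Lambda t_a^{-1}|S_a|$, which holds because $t_a\le\Lambda$. We obtain
$$|S_0|\lesssim n^{\eta T}\Lambda^{C_3/\xi}\prod_{a=1}^At_a^{-1}.$$
Take any encounter of our type. Since $h_a\le u_a$ and $u_{a+1}=\Lambda^{1/(1-s)}u_a$, the concavity in Lemma 3.1(2) gives
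$$2t_a>\frac{\ell(\Lambda h_a)}{\ell(h_a)}\ge\Big(\frac{\ell(u_{a+1})}{\ell(u_a)}\Big)^{1-s}.$$
The product telescopes, so $\prod t_a^{-1}\lesssim(n^\xi u_1\tau)^{1-s}$. This proves (4).

Finally, we may assume $\varepsilon<1$. Take $\xi=\varepsilon/4$, then $\zeta$ with $\zeta(2+C_3/\xi)\le\varepsilon/4$, and then $\eta$ with $\eta(T+1)\le\varepsilon/4$. Estimates (3) and (4) now give (b) and (c). □

## 4 Matching Point Clouds

In the previous section, we bounded the time spent in short encounters. We now use this bound to construct matchings, first for most points of a cloud and then for all of them.

### 4.1 Matching Most Points

**Lemma 4.1.** *For each $\varepsilon>0$ there is $c>0$ with the following property for large $n$. Given clouds $M,W$ and $\delta>0$, we can assign a set $U_v\subseteq\mathbb R/\pi\mathbb Z$ to each of their $2n$ columns so that $\sum_v|U_v|\le n^{1-c}$, and so that for all columns $m$ of $M$ and $w$ of $W$,*
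$$\|m-w\|\ge n^{1+2\varepsilon}\delta\ \text{ and }\ |\langle m-w,\gamma(\theta)\rangle|\le\delta\quad\Longrightarrow\quad\theta\in U_m\cup U_w.$$

*Proof.* It suffices to treat $|\theta|\le\pi/4$, since reversing coordinates handles the other half of the circle. Put $x=\tan\theta$, and rescale so that $\delta=2^{-D/2}$. By (1), the hypotheses imply $|p_m(x)-p_w(x)|\le1$ and $\|p_m-p_w\|\gtrsim n^{1+2\varepsilon}$.

Let $s=1/(1+\varepsilon)$. The **mass** of a cube is the number of columns $w$ of $W$ with $p_w$ in it. For each $w$, choose a dyadic cube containing $p_w$, of side $h\ge1$, which maximizes $\mathrm{mass}/h^s$. This ratio is at least $1$, so $h\le n^{1+\varepsilon}$. Divide the chosen cubes into $O(\log^2n)$ classes, each with a common side $h$ and with masses in a common range $[N,2N)$.

By maximality, a dyadic cube of side $h'\ge h$ contains at most $2(h'/h)^s$ cubes of a given class. We may therefore apply Proposition 3.1 to their centers, divided by $h$. We use $K=1+C_1$, and $\varepsilon(1-s)/(2D)$ in place of $\varepsilon$. If $Q$ is the rescaled center chosen for $w$, let $U_w$ correspond to $I\setminus G_Q$. Part (a) gives the required bound on $\sum_w|U_w|$, because masses within a class are comparable.

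For $m,w,x$ as above, put $q=p_m/h$. Then $|q(x)-Q(x)|\le K$ and $\|q-Q\|\gtrsim n^\varepsilon$, so $\ell_{q-Q}(x)\lesssim n^{-\varepsilon/D}$ by Lemma 3.1(4). Let $U_m$ correspond to the union, over all classes, of the sets in part (c) with this bound on the duration. Its measure is $O(n^{-\varepsilon(1-s)/(2D)}\log^2n)$. □

To pass to the angles $\theta_l=\pi l/k$, fix $\delta>n^\varepsilon\Delta$. Call a pair $(m,w)$ **distant** if $\|m-w\|\ge n^{1+2\varepsilon}\delta$. For such a pair, $\langle m-w,\gamma(\theta)\rangle^2-\delta^2$ is a trigonometric polynomial of degree at most $D$ in $2\theta$, and it is positive somewhere. The set where it is nonpositive thus consists of at most $D$ closed arcs, some of which may be points.

Assign each arc to $m$ if $U_m$ contains at least half of it by measure, and to $w$ otherwise. In the second case, $U_w$ contains at least half of it. Let $V_v$ be the union of the arcs assigned to $v$. A minimal subfamily with the same union covers no point more than twice, so $|V_v|\le4|U_v|$. There are at most $Dn^2$ arcs altogether. Consequently,
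$$\#\{(v,l):\theta_l\in V_v\}\le Dn^2+\tfrac4\pi kn^{1-c}.$$

For each $l$, sorting matches the columns of $M$ with those of $W$. Among the resulting $kn$ pairs, at most $kn^{1-2\varepsilon}$ have projections differing by more than $\delta$. Every other distant pair has $\theta_l\in V_m\cup V_w$. Hence one of the $k$ matchings contains at most $Dn^2/k+O(n^{1-c})+n^{1-2\varepsilon}$ distant pairs.

There are finitely many matchings, so we may let $\delta$ decrease to $n^\varepsilon\Delta$. After renaming $\varepsilon$ and $c$, we reach the following conclusion.

**Theorem 4.1.** *Fix $d\ge2$ and $\varepsilon>0$. There is $c>0$ such that, for all sufficiently large $n$ and all $k\ge1$, any two clouds $M,W\in\mathbb R^{d\times n}$ have a matching in which all but at most*
$$\Big(\frac{n(d-1)}k+n^{-c}\Big)n$$
*pairs lie within distance $n^{1+\varepsilon}\Delta(M,W)$.*

**Remark 4.1.** For $d\ge3$, the clouds of Lemma 2.1 have $\Delta\le\pi/n$, while all distances between their columns are at least $1$. Thus the exponent $1$ is optimal whenever $k\ge2n(d-1)$.

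### 4.2 Matching Every Point

To control the exceptional points, we group points into clusters at a suitable scale. We then show that agreement of values forces agreement of derivatives, one order at a time.

Let $M$ and $W$ lie in different orbits. We call the $2n$ polynomials $p_v$, indexed by their columns, **atoms**. A set of atoms is **neutral** if it contains equally many from each cloud, and **charged** otherwise. For a family $\mathcal C$ of disjoint sets of atoms, put $\operatorname{cost}(\mathcal C)=\sum_{C\in\mathcal C}(\operatorname{diam}C)^{1/2}$. For $\rho>0$, define
$$\Psi(\rho)=\min_{\mathcal C}\Big(\operatorname{cost}(\mathcal C)+\rho^{1/2}\,\#\{\text{charged blocks of }\mathcal C\}\Big),$$
where $\mathcal C$ ranges over the partitions of the atoms.

The **join** of two families is the finest partition of the atoms in which each member of either family lies inside one block. By the triangle inequality and subadditivity of the square root, its cost is at most the sum of their costs. This remains true when diameters are measured in any seminorm.

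Fix $0<\nu\le1/4$, and put $\sigma=3/(10-12\nu)<1/2$. The function $\Psi$ is continuous, positive, bounded and at most $2n\rho^{1/2}$. Therefore $\Psi(\rho)/\rho^\sigma$ attains its maximum at some $r>0$. The estimate we seek is homogeneous, so we rescale the clouds to make $r=10^{1/\sigma}$. Writing $P=\Psi(r)$, we have
$$\Psi(\rho)\le\rho^\sigma P/10\qquad\text{for all }\rho>0.\tag{6}$$

Let $\mathcal C_*$ be an optimal partition for $\rho=1$, and let $\mathcal Q$ contain one atom from each of its charged blocks. Both $\operatorname{cost}(\mathcal C_*)$ and $\#\mathcal Q$ are at most $P/10$.

Suppose $N$ of these atoms lie in a ball of radius $h$. Merging their blocks raises the cost by at most $(2h)^{1/2}$ and lowers the number of charged blocks by at least $N-1$. Optimality gives $N\le1+(2h)^{1/2}$. In particular, these atoms are distinct polynomials, and Proposition 3.1 applies with $s=1/2$. Put $b=r+D$. We apply the proposition with $K=b+2$, and with $\varepsilon'=\nu^{D+1}/2$ in place of $\varepsilon$.

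We also need finer partitions. For $0\le i\le D$, set
$$\lambda_i=n^{-\nu^{i+1}},\qquad\tau_i=\lambda_i^{2-3\nu}.$$
Let $\mathcal C_i$ be optimal for $\rho=\lambda_i^{1/\sigma}$, and let $E_i$ contain one atom from each of its charged blocks. By (6),
$$\operatorname{cost}(\mathcal C_i)\le\lambda_iP,\qquad\#E_i\le\lambda_i^{-2/3+2\nu}P.\tag{7}$$

**Definition 4.1.** A point $x\in G_Q$ is **stable** for $Q$ if, for every $i<D$, all $p,p'\in E_i$ whose values at $x$ are within $b$ of $Q(x)$ satisfy
$$|(p-p')^{(i+1)}(x)|\le\tau_i^{-1}|(p-p')^{(i)}(x)|.\tag{8}$$
A **node** is a point $\tan(\pi l/k)$ with $0\le l<k/4$. A node is **good** if it is stable for all but at most $P/(10\sqrt r)$ elements of $\mathcal Q$.

**Lemma 4.2.** *There is $C=C(d,\nu)$ such that, if $n$ is large and $k\ge Cn$, at least half of the nodes are good.*

*Proof.* For each $Q$, we will cover the points which are not stable by a union of $O(n)$ intervals. The measures of these unions will sum to $o(P)$. This suffices: the nodes are $\pi/k$-separated, so the average number of $Q$ for which a node is not stable will be $o(P)+O(nP/k)$, and Markov's inequality applies.

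Proposition 3.1(a) handles $I\setminus G_Q$. Now fix $i<D$, drop the subscript $i$, and put $N=\lambda^{-2/3+\nu}$. By (7),
$$\#E/N\le\lambda^\nu P,\qquad\#E\,\sqrt{N\tau}\le\lambda^\nu P,\qquad n^{\varepsilon'}\lambda^\nu\le n^{-\varepsilon'}.\tag{9}$$

First discard the $x\in G_Q$ at which some $p\in E$ has $|p(x)-Q(x)|\le b$ and $\ell_{p-Q}(x)\le2\tau$. These form $O(n)$ intervals. By Proposition 3.1(c), their measures sum to $O(n^{\varepsilon'}\#E\sqrt\tau)=o(P)$.

Next, for a dyadic interval $J\subseteq I$ of length $\ell\in[\tau,1]$, let $E(Q,J)$ consist of the $p\in E$ with $|p-Q|\le b+2$ throughout $J$. Discard $J$ for $Q$ if $|G_Q\cap J|<\ell/2$. By part (a), such pairs $(Q,J)$ have total length at most $2n^{-c}P$ for each $\ell$. For the other pairs of this length, integrating part (b) gives
$$\sum_{Q,J}\ell\,\#E(Q,J)\lesssim n^{\varepsilon'}\#E.$$
Discard also those with $\#E(Q,J)>N$. There are $O(\log n)$ lengths $\ell$, so by (9) the total discarded length is $o(P)$. For each $Q$ this step uses $O(1/\tau)=O(n)$ intervals.

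Suppose $p,p'$ violate (8) at a remaining point $x$, and label them so that $\ell_{p-Q}(x)\le\ell_{p'-Q}(x)$. Let $\ell$ be the largest power of two not exceeding $\min(1,\ell_{p-Q}(x))$, so that $\ell\ge\tau$. Let $J$ be the dyadic interval of length $\ell$ containing $x$. By Lemma 3.1(1), both atoms lie in $E(Q,J)$. By Lemma 3.1(3), $x$ is within $D\tau$ of a root of the nonzero polynomial $(p-p')^{(i)}$. For a given triple $(p,Q,J)$, these points are therefore covered by $O(N)$ subintervals of $J$, whose union has measure
$$\lesssim\min(\ell,N\tau)\le\sqrt{\ell N\tau}.$$

For given $p$ and $\ell$, only $O(n^{\varepsilon'}\ell^{-1/2})$ pairs $(Q,J)$ arise in this way. When $\ell<1$, this follows from Proposition 3.1(c), since $\ell_{p-Q}\lesssim\ell$ throughout $J$ and $|G_Q\cap J|\ge\ell/2$. When $\ell=1$, it follows by integrating part (b). The total measure is thus $O(n^{\varepsilon'}\#E\sqrt{N\tau}\log n)=o(P)$. For each $Q$, the number of intervals is $O(N^2/\tau)=O(\lambda^{-4})=O(n)$. □

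**Lemma 4.3.** *For large $n$, at a good node $x$, every matching of the two clouds satisfies*
$$\sum|p_m(x)-p_w(x)|^{1/2}>\lambda_0P.$$

*Proof.* Suppose some matching violates this inequality, and let $\mathcal K_0$ be its family of pairs. Let $\mathcal Q_0$ be the set of $Q$ for which $x$ is stable. Write $\operatorname{diam}_i$ and $\operatorname{cost}_i$ for diameter and cost in the seminorm $\max_{j\le i}|f^{(j)}(x)|$.

For $0\le i\le D$, we construct a set $\mathcal Q_i\subseteq\mathcal Q_0$ and a family $\mathcal K_i$ of disjoint neutral sets such that:

- $\#(\mathcal Q_0\setminus\mathcal Q_i)=o(P)$ and $\operatorname{cost}_i(\mathcal K_i)\le\lambda_iP$;
- $\mathcal K_i$ covers every atom $p$ with $|p(x)-Q(x)|\le b-i$ for some $Q\in\mathcal Q_i$.

These conditions hold for $i=0$. Given them for $i<D$, form the join of $\mathcal K_i$ and $\mathcal C_i$. Its $\operatorname{cost}_i$ is at most $2\lambda_iP$. Call a block of this join **large** if its $\operatorname{diam}_i$ is at least $1$.

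Obtain $\mathcal Q_{i+1}$ by deleting each $Q\in\mathcal Q_i$ whose value at $x$ is within $b$ of the value of an atom in a large block. By Proposition 3.1(b), a large block of diameter $h$ causes $O(n^{\varepsilon'}h^{1/2})$ deletions. Hence there are $O(n^{\varepsilon'}\lambda_iP)=o(P)$ deletions in all.

Consider a block $H$ of the join which contains an atom $p$ with $|p(x)-Q(x)|\le b-i-1$ for some $Q\in\mathcal Q_{i+1}$. This block is not large, so all its atoms have values within $b-i$ of $Q(x)$. It is therefore a union of members of $\mathcal K_i$, and hence neutral.

The block $H$ is also a union of blocks of $\mathcal C_i$. Keep the neutral ones separate, and combine the charged ones, if there are any, into one set $H'$. Then $H'$ is neutral. Applying (8) to the representatives of its blocks gives
$$(\operatorname{diam}_{i+1}H')^{1/2}\le\tau_i^{-1/2}(\operatorname{diam}_iH)^{1/2}+\sum_{C\in\mathcal C_i,\ C\subseteq H'}(\operatorname{diam}C)^{1/2}.$$
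Let $\mathcal K_{i+1}$ consist of the neutral sets obtained in this way from all such $H$. It covers the required atoms, and
$$\operatorname{cost}_{i+1}(\mathcal K_{i+1})\le(2\tau_i^{-1/2}+1)\lambda_iP\le3\lambda_i^{3\nu/2}P\le\lambda_{i+1}P.$$
This completes the construction.

For $i=D$, our seminorm is equivalent to the norm of $\mathcal P$, uniformly in $x$. So the join of $\mathcal K_D$ and $\mathcal C_*$ has cost at most $P/10+o(P)$. Each of its charged blocks contains some $Q\in\mathcal Q$. However, a block of diameter at most $r=b-D$ which contains some $Q\in\mathcal Q_D$ is a union of members of $\mathcal K_D$, and is neutral.

Thus every charged block either meets $\mathcal Q\setminus\mathcal Q_D$ or has diameter greater than $r$. There are at most $P/(10\sqrt r)+o(P)$ blocks of each kind. It follows that $P=\Psi(r)\le3P/10+o(P)$, which is a contradiction. □

Assume $k\ge Cn$. We apply Lemma 4.3 to the sorted matching at each good node, of which there are at least $k/8$. Summing, and using (1) and Jensen's inequality, gives $k\lambda_0P\lesssim kn\Delta^{1/2}$. Together with $P\le2nr^{1/2}$, this yields
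$$\frac P{r^\sigma}\lesssim n^{1+\nu}\,\frac{\min(r,\Delta)^{1/2}}{r^\sigma}\le n^{1+\nu}\Delta^{1/2-\sigma}.$$

By the choice of $r$, the same bound holds for $\Psi(R)/R^\sigma$ at every $R>0$. Hence $\Psi(R)<R^{1/2}$ when $R$ is a sufficiently large constant multiple of
$$n^{(1+\nu)/(1/2-\sigma)}\Delta.$$
An optimal partition for this $R$ has no charged blocks, and its blocks have diameter less than $R$. We can therefore match the clouds within each block. The exponent $(1+\nu)/(1/2-\sigma)$ tends to $5$ as $\nu\to0$.

Finally, the upper Lipschitz constant of $\Phi_k$ is at most $\sqrt k$. Its distortion is thus at most the supremum of $\mathrm d(M,W)/(\sqrt n\,\Delta)$, and we arrive at the bound promised in the introduction.

**Theorem 4.2.** *Fix $d\ge2$ and $\varepsilon>0$. There is $C_{d,\varepsilon}$ such that, for all sufficiently large $n$ and all $k\ge C_{d,\varepsilon}n$, any two clouds have a matching in which every pair lies within distance $n^{5+\varepsilon}\Delta(M,W)$. In particular,*
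$$\operatorname{dist}(\Phi_k)\le n^{5+\varepsilon}.$$

## 5 Discussion

### 5.1 Resolution

How accurately must the sorted projections be known to distinguish clouds which are far apart? For $\kappa>0$, define the **resolution** $\operatorname{res}_\kappa(n,k)$ as the infimum of $\Delta(M,W)$ over clouds in the unit ball with $\mathrm d(M,W)\ge\kappa\sqrt n$.

**Corollary 5.1.** *Fix $d\ge3$ and a sufficiently small $\kappa>0$. As $n\to\infty$, uniformly for $k\ge8(d-1)n/\kappa^2$,*
$$\operatorname{res}_\kappa(n,k)=n^{-1+o(1)}.$$

*Proof.* The columns of $M_n$ and $W_n$ have norm $O(1)$. Rescaling them into the unit ball gives $\operatorname{res}_\kappa\lesssim1/n$. Conversely, for any admissible pair and any $\varepsilon>0$, Theorem 4.1 gives
$$\kappa^2\le n^{2+2\varepsilon}\Delta^2+4(\kappa^2/8+n^{-c}),$$
so $\Delta\gtrsim n^{-1-\varepsilon}$. □

For $d=2$, the templates become equidistributed among all directions. The quantitative Cramér–Wold theorem [3] then keeps the resolution bounded away from zero. Thus the exponent changes between $d=2$ and $d=3$, and is the same in every higher dimension.

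### 5.2 The Number of Templates

Theorem 4.1 is informative only when $k>n(d-1)$, which is the range in which [2] proves injectivity. This restriction is necessary in general. For $d=3$ and $k=2n$, the projections of both $M_n$ and $W_n$ onto each template are exactly the roots of the Chebyshev polynomial $T_n$. Hence $\Delta=0$, although the two clouds have no point in common.

In Theorem 4.2 we may take $k=\lceil C_{d,\varepsilon}n\rceil$. For fixed $d$ and $\varepsilon$, this retains the embedding dimension $O(n^2)$ and the evaluation time $O(n^2\log n)$ of [2].

## 6 Conclusion

For $d\ge3$, templates on the rational normal curve force distortion at least linear in $n$. With a sufficiently large linear number of equally spaced templates, the exponent $1$ is exact for matching all but any fixed fraction of the points. The exponent for matching every point is at most $5$ in each fixed dimension.

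Two questions remain. We do not know whether the worst-case distortion is itself $n^{1+o(1)}$. Also, our upper bounds give no information at $k=n(d-1)+1$, and their constants are not explicit. It would be useful to know whether the exponent stays bounded as $d$ grows when only this many templates are used.
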